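\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithmic}
\usepackage[ruled]{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{prf}[1]{\par\medskip\noindent\emph{Proof of #1:}\ }{\hfill$\Box$\par\medskip}

\newcommand{\tr}{\operatorname{trace}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}

\title{Nearly optimal model reduction in the stochastic $H^\infty$-norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation of a mean-square stable linear It\^o system, with state-multiplicative noise and no feedthrough, by systems of the same type and lower order. The least $H^\infty$-error $e_r$ at order $r$ is determined by one Hankel-type number up to the factor $3(1+\ln\kappa)$, where $\kappa$ is a stiffness ratio. The logarithm cannot be avoided. A semidefinite program and a matrix equation yield a stable model of order $2r$ whose error is within a logarithmic factor of $e_r$. Our main result trades this factor for a larger order. Given $\gamma>e_r$, a randomized greedy algorithm built from such subproblems returns a stable model with error below $(1+\varepsilon)\gamma$. Its expected order is at most $r$ times a polynomial in $1/\varepsilon$ and in the logarithms of the dimension, the stiffness and the relative accuracy.
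\end{abstract}

\section{Introduction}

The Hankel singular values of a stable deterministic linear system indicate how far the system can be compressed. At order $r$, the least possible $H^\infty$-error lies between $\sigma_{r+1}$ and $2(\sigma_{r+1}+\dots+\sigma_n)$, and a model meeting the upper bound can be computed \cite{Glover}. For scalar transfer functions there is also a convex relaxation with a guaranteed suboptimality factor \cite{Megretski}.

Less is known for the stochastic $H^\infty$-norm of Hinrichsen and Pritchard \cite{HP}. Damm, Benner and Hauth \cite{DBH} showed how to evaluate it, so the error of a given reduced model can be measured. Balanced truncation with the usual Gramians has no $H^\infty$-bound of the classical form. Its ``type II'' variant has one, but it depends on a non-unique solution of a matrix inequality, and the need to optimize over these solutions is pointed out in \cite{BDC}. Further upper bounds appear in \cite{BH,Redmann}. In \cite{XC} the problem is treated by matrix inequalities with a nonconvex rank condition. To our knowledge, none of these methods comes with a guarantee relative to the \emph{best} model of a given order.

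Here we give such guarantees for mean-square stable systems with state-multiplicative noise and no feedthrough. Let $e_r$ be the least error of a stable model of order $r$ driven by the same noise.
\begin{itemize}
\item We define numbers $h_j$ which generalize the Hankel singular values, and prove $h_{r+1}\le e_r\le3(1+\ln\kappa)h_{r+1}$, with the stiffness ratio $\kappa$ from \eqref{eq:kappa} (Theorem \ref{thm:width}).
\item We compute a lower bound for $e_r$, and a model of order $2r$ which matches it up to a factor $O(1+\ln\kappa)$ (Theorem \ref{thm:basic}).
\item For $\gamma>e_r$ we compute a model with error below $(1+\varepsilon)\gamma$. Its expected order exceeds $r$ only by a polylogarithmic factor and a power of $1/\varepsilon$ (Theorem \ref{thm:greedy}).
\end{itemize}
We count the exact solution of a semidefinite program, of a linear matrix equation, or of the equation in Section \ref{sec:equation} as one step. Rounding errors are not analysed.

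Several tools have known origins. The lower bound uses the Schur complement argument behind the rank conditions of \cite{KB,XC}. Lemma \ref{lem:aak} is a continuous-time state space form of the theorems of Adamjan--Arov--Krein type due to Treil and Volberg \cite{TV} and Popescu \cite{Popescu}, and Lemma \ref{lem:factor} is the associated Beurling--Lax factorization. We relax a rank to a trace as in \cite{VVYZ}. Our test functionals come from semidefinite duality, cf.\ \cite{BV}, and resemble evaluations of noncommutative transfer functions at matrix tuples \cite{BGM}. Lemma \ref{lem:chain}(i) uses the energy increment argument of Frieze and Kannan \cite{FK}.

Section 2 contains the two-sided estimate and the tools. Section 3 presents the algorithms, and Section 4 shows by an example that the logarithm in the estimate is needed. We work with one Wiener process and explain the changes for several in Appendix \ref{sec:general}. The proofs are collected in Appendix \ref{sec:proofs}.

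\section{The optimal approximation error}

A \emph{system} $(A,N,B,C)$ of order $n$ is an It\^o equation
\begin{equation}\label{eq:sys}
dx=(Ax+Bu)\,dt+Nx\,dw,\qquad y=Cx,
\end{equation}
with $A,N\in\R^{n\times n}$, $B\in\R^{n\times m}$, $C\in\R^{p\times n}$. All systems are driven by the same standard Wiener process $w$. Expectation is denoted by $\cE$, and $L^2_w$ is the Hilbert space of adapted processes with $\|v\|^2=\cE\int_0^\infty|v|^2dt<\infty$. We write $\|\cdot\|$ for operator norms and $\|\cdot\|_F$ for Frobenius and Hilbert--Schmidt norms.

On symmetric matrices, let $\cL(X)=A^TX+XA+N^TXN$. \emph{Stable} always means asymptotically mean-square stable, that is, $\sigma(\cL)$ lies in the open left half plane. The maps $e^{t\cL}$, $t\ge0$, preserve semidefiniteness. For a stable system, $\cL(X)\le0$ therefore implies $X\ge0$. Conversely, the system is stable if $\cL(X)<0$ for some $X>0$; see \cite{Damm}. For a stable system we define the observability Gramian $Q$ and a matrix $X_0>0$ by
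\[
\cL(Q)=-C^TC,\qquad \cL(X_0)=-I .
\]
We use the same symbol for a stable system and for its operator $u\mapsto y$ on $L^2_w$, where $x(0)=0$. The operator norm is the stochastic $H^\infty$-norm. It is characterized by the bounded real lemma.

\begin{theorem}[\cite{HP}]\label{thm:brl}
A stable system $\FF=(A,N,B,C)$ satisfies $\|\FF\|<\gamma$ if and only if
\begin{equation}\label{eq:brl}
\cL(X)+C^TC+\gamma^{-2}XBB^TX<0\quad\text{for some }X>0 .
\end{equation}
\end{theorem}

Let $\LL=(A,N,B,C)$ be the stable system to be reduced. Our subject is
\[
e_r=\inf\{\|\LL-\FF\| : \FF\text{ is a stable system of order at most }r\}.
\]
We shall use the similarity invariants
\begin{equation}\label{eq:kappa}
\alpha=-\max\Re\sigma(\cL),\qquad \beta=-2\tr A,\qquad \kappa=\beta/\alpha,\qquad \tau=2n^3/\alpha .
\end{equation}

\subsection{Hankel widths}

\begin{definition}
A symmetric matrix $X$ is a \emph{storage matrix of level} $\gamma\ge0$ if
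\[
\begin{bmatrix}\cL(X)&XB\\B^TX&-\gamma^2I\end{bmatrix}\le0 .
\]
The \emph{Hankel width} $h_{r+1}$ is the infimum of all $\gamma$ for which there is such an $X$ with $Q-X$ having at most $r$ positive eigenvalues.
\end{definition}

Under nonnegative linear combinations of storage matrices, the squared levels combine linearly. The matrix $X_0$ has level $\|X_0B\|$. A solution of \eqref{eq:brl} has level $\gamma$ and satisfies $X\ge Q$. If $N=0$ and the controllability Gramian $P$ is nonsingular, then $\gamma^2P^{-1}$ is the largest storage matrix of level $\gamma$, so the $h_j$ are the Hankel singular values.

\begin{theorem}\label{thm:width}
For every stable system \eqref{eq:sys} and $0\le r<n$,
\[
h_{r+1}\le e_r\le3(1+\ln\kappa)\,h_{r+1}.
\]
\end{theorem}

The next two subsections provide the tools for this theorem and for the algorithms.

\subsection{Model spaces}

The \emph{response map} $\cO:\R^n\to L^2_w$ of a stable triple $(A,N,C)$ sends $x(0)$ to the output for $u=0$. We have $\cO^*\cO=Q$. For a second stable triple with response map $\hat\cO$, the matrix $H=\cO^*\hat\cO$ is the unique solution of
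\begin{equation}\label{eq:sylv}
A^TH+H\hat A+N^TH\hat N+C^T\hat C=0 .
\end{equation}
A \emph{model space} $\cM$ is the range of a response map, and $P_\cM$ is the orthogonal projection onto it. Sums of model spaces are model spaces. The kernel of $Q$ is invariant under $A$ and $N$ and is annihilated by $C$. Factoring it out and changing coordinates, we obtain an \emph{isometric realization} of $\cM$, that is, a stable triple of order $\dim\cM$ with Gramian $I$.

Let $(\hat A,\hat N,\hat C)$ be such a realization. For a stable system $\FF=(A,N,B,C)$ put
\[
K=\hat\cO^*\cO,\qquad G=\begin{bmatrix}\hat C\\\hat N\end{bmatrix},\qquad C'=\begin{bmatrix}C\\KN\end{bmatrix}-GK,
\]
and define
\[
\FF_\cM=(\hat A,\hat N,KB,\hat C),\qquad \FF'=(A,N,B,C').
\]
The response map and the Gramian of $\FF'$ are $\cO'$ and $Q'$. Finally, let $\Theta$ map $z=(z_0,z_1)\in L^2_w$ to $\hat Ce+z_0$, where
\begin{equation}\label{eq:theta}
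de=(\hat Ae-G^Tz)\,dt+(\hat Ne+z_1)\,dw,\qquad e(0)=0 .
\end{equation}

\begin{lemma}\label{lem:factor}
The operator $\Theta$ is an isometry with range orthogonal to $\cM$, and
\[
\FF-\FF_\cM=\Theta\FF',\qquad(I-P_\cM)\cO=\Theta\cO',\qquad Q'=\cO^*(I-P_\cM)\cO .
\]
If $\cM'$ is a model space in the domain of $\Theta$, then $\cM+\Theta\cM'$ is a model space.
\end{lemma}

\begin{lemma}\label{lem:aak}
Let $(A,N,C)$ be stable and $\cL(X)<0$. If $Q-X$ is nonsingular and has $k$ positive eigenvalues, then there is a model space $\cM$ with $\dim\cM\le k$ and $\cO^*(I-P_\cM)\cO\le X$.
\end{lemma}

The space is constructed in Section \ref{sec:equation}. We also need the following fractional form.

\begin{corollary}\label{cor:round}
Let $(A,N,C)$ be stable with $Q=I$. Let $\Delta\ge0$, $\cL(I-\Delta)\le0$ and $\delta>0$. Then there is a model space $\cM$ with $\dim\cM\le\tr\Delta/\delta$ and $\Delta\le\cO^*P_\cM\cO+2\delta I$.
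\end{corollary}

\subsection{Test functionals}

A \emph{test tuple} consists of real matrices $(A_v,N_v,U,V)$, all with the same number of columns, such that
\[
A_v+A_v^T+N_vN_v^T\le0,\qquad\|U\|_F\le1,\qquad\|V\|_F\le1 .
\]
The fundamental matrix $\Phi_v$ of $(A_v,N_v)$ then satisfies $\cE\,\Phi_v(t)\Phi_v(t)^T\le I$. For $\lambda>0$, the triple $(A_v-\lambda I,N_v,V)$ is therefore stable, and its response map $\cV_\lambda$ satisfies $\|\cV_\lambda\|_F^2\le1/(2\lambda)$.

For a stable system $\FF=(A,N,B,C)$ with fundamental matrix $\Phi$, and $\lambda\ge0$, put
\[
H_\lambda=\cE\int_0^\infty e^{-\lambda t}\,\Phi^TC^TV\Phi_v\,dt,\qquad
\ell_\lambda(\FF)=\tr(U^TB^TH_\lambda).
\]
The number $\ell_\lambda(\FF)$ is a linear function of the impulse response $C\Phi B$. For $\lambda>0$ we have $H_\lambda=\cO^*\cV_\lambda$. The semigroup $H\mapsto\cE\,\Phi^TH\Phi_v$ decays exponentially, so $H_\lambda$ is the unique solution of
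\begin{equation}\label{eq:test}
(A-\lambda I)^TH+HA_v+N^THN_v+C^TV=0 .
\end{equation}
For a model space with isometric realization $(\hat A,\hat N,\hat C)$, let
\[
d(\cM)=\inf_{\hat B}\|\LL-(\hat A,\hat N,\hat B,\hat C)\| .
\]

\begin{lemma}\label{lem:dual}
\begin{itemize}
\item[(i)] For every test tuple and every stable $\FF$ we have $|\ell_0(\FF)|\le\|\FF\|$.
\item[(ii)] The number $d(\cM)$ is the value of a semidefinite program. Its dual yields a test tuple of order at most $n+\dim\cM$ such that $\ell_0(\LL)\ge d(\cM)$ and $\ell_0(\FF_\cM)=0$ for all stable $\FF$.
\item[(iii)] Given a test tuple, let $\hat H$ solve \eqref{eq:test} for $(\hat A,\hat N,\hat C)$ and $\lambda=0$, and put $V'=\left[\begin{smallmatrix}V\\\hat HN_v\end{smallmatrix}\right]-G\hat H$. Then $(A_v,N_v,U,V')$ is a test tuple, and its functional satisfies $\ell_0'(\FF')=\ell_0(\FF-\FF_\cM)$ for all stable $\FF$.
\end{itemize}
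\end{lemma}

By (i), and (ii) with $\cM=\{0\}$, the norm of a stable system is the maximum of $\ell_0$ over all test tuples. The parameter $\lambda$ resolves this quantity into time scales.

\begin{lemma}\label{lem:scales}
Consider a stable system $\FF=(A,N,B,C)$ and a test tuple.
\begin{itemize}
\item[(i)] If $X>0$ is a storage matrix of level $\gamma>0$, then
$\left|\frac{d}{d\lambda}\ell_\lambda(\FF)\right|\le\gamma(2\lambda)^{-1/2}\|X^{-1/2}H_\lambda\|_F$ for $\lambda>0$.
\item[(ii)] If $\|B^Te^{it_0\cL}(Q)B\|\le4^{-i}M^2$ for some $t_0>0$ and $i=0,1,\dots$, then for all $a,b>0$
\[
|\ell_0(\FF)-\ell_a(\FF)|\le4a\,t_0^{3/2}M,\qquad|\ell_b(\FF)|\le M/\sqrt{2b}.
\]
\item[(iii)] The invariants \eqref{eq:kappa} of $\FF$ satisfy $\kappa\ge n$. For $X$ as in (i), $\tr(B^TXB)\le\beta\gamma^2$. If $\cL(W)\le0$, then $e^{\tau\cL}(W)\le W/4$.
\end{itemize}
\end{lemma}

The trace estimate in (iii) is a spectral counterpart of \cite[Lemma 2.5]{DBH}.

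\section{Computation of nearly optimal models}

Throughout this section $\LL$ is given in coordinates with $Q=I$. For $\LL\ne0$ this is achieved by removing the unobservable part, which does not change $e_r$. All data refer to these coordinates.

\subsection{The basic algorithm}

The eigenvalue count in the definition of $h_{r+1}$ is not convex. We relax it to the semidefinite program
\begin{equation}\label{eq:sdp}
\mu_r^2=\inf\{\gamma^2 : X\text{ is a storage matrix of level }\gamma,\ X+\Delta\ge I,\ \Delta\ge0,\ \tr\Delta\le r\}.
\end{equation}
For $k\ge r$ put $\theta=(k+1)/(k+1-r)$. Note that $\theta<2$ for $k=2r$.

\begin{algorithm}[H]
\caption{Reduction to order $k\ge r$, given $\gamma>\mu_r$}\label{alg:basic}
\begin{algorithmic}[1]
\STATE Find a feasible pair $(X,\Delta)$ of \eqref{eq:sdp} with value below $\gamma^2$.
\STATE Choose a small $t>0$ such that $\tilde X=\theta X+tX_0$ has level $\sqrt\theta\,\gamma$ and $I-\tilde X$ is nonsingular.
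\STATE Compute the space $\cM$ of Lemma \ref{lem:aak} for $\tilde X$, and return $\LL_\cM$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:basic}
Let $\LL$ be stable with $Q=I$, and $0\le r<n$. Then $\mu_r\le e_r$. For $k\ge r$ and $\gamma>\mu_r$, Algorithm \ref{alg:basic} returns a stable system of order at most $k$ with
\[
\|\LL-\LL_\cM\|\le3(1+\ln\kappa)\sqrt\theta\,\gamma .
\]
\end{theorem}

\subsection{The greedy algorithm}

The logarithm arises because small errors on different time scales can add up. To control their sum, we enlarge $\cM$ in directions suggested by the test tuple of Lemma \ref{lem:dual}(ii). This tuple may have high order. The next lemma extracts low-order pieces from it. Part (ii) says that every low-order system correlated with the tuple overlaps with one of these pieces, by an amount proportional to the size of the piece.

\begin{lemma}\label{lem:chain}
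Let $\cV$ be a response map with $\|\cV\|_F\le1$. Let $s\in\mathbb N$, $0<\eta\le1$ and $\delta=\eta^2/(30(s+2)^2)$. With at most $s+1+1/\delta$ semidefinite programs and $1/\delta$ applications of Corollary \ref{cor:round}, one can compute model spaces $\cM_1\subset\cM_2\subset\cM_4\subset\dots\subset\cM_{2^s}$ with $\dim\cM_j\le j/\delta^2$, whose projections $P_j$ have the following properties.
\begin{itemize}
\item[(i)] $\|P_\cM(I-P_j)\cV\|_F^2\le3\delta$ for every model space $\cM$ of dimension at most $j$.
\item[(ii)] Let a stable triple and a matrix $X>0$ satisfy $\cL(X)\le0$, $Q\le X$, $\operatorname{rank}Q\le2^s$ and $\|X^{-1/2}\cO^*\cV\|_F\ge\eta$. Then $\|P_j\cO X^{-1/2}\|_F^2>\delta j/2$ for some $j\in\{1,2,4,\dots,2^s\}$.
\end{itemize}
\end{lemma}

The parameters $a,b,\eta,s$ of the following algorithm are specified in Section \ref{sec:param}.

\begin{algorithm}[H]
\caption{Reduction with error below $(1+\varepsilon)\gamma$, given $\gamma>e_r$}\label{alg:greedy}
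\begin{algorithmic}[1]
\STATE Let $\cM$ be the space computed by Algorithm \ref{alg:basic} with $k=2r$.
\WHILE{$d(\cM)\ge(1+\varepsilon)\gamma$}
\STATE Compute the test tuple of Lemma \ref{lem:dual}(ii), and from it $V'$ as in Lemma \ref{lem:dual}(iii).
\STATE Draw $\lambda\in[a,b]$ such that $\ln\lambda$ is uniformly distributed.
\STATE Apply Lemma \ref{lem:chain} to the response map $\cV$ of $(A_v-\lambda I,N_v,\sqrt{2\lambda}\,V')$.
\STATE Draw $j\in\{1,2,4,\dots,2^s\}$ with probability proportional to $1/j$.
\STATE Replace $\cM$ by $\cM+\Theta\cM_j$.
\ENDWHILE
\STATE Return a system $(\hat A,\hat N,\hat B,\hat C)$ with error below $(1+\varepsilon)\gamma$ from the program for $d(\cM)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
Let $\LL$ be stable with $Q=I$. Let $1\le r<n$, $0<\varepsilon\le1$ and $e_r<\gamma\le\|\LL\|$, and put
\[
\Gamma=\frac{\ln(2r)}{\varepsilon}\,\ln\frac{4n\,\|A\|\,\|\LL\|}{\alpha\,\varepsilon\,\gamma}.
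\]
Then Algorithm \ref{alg:greedy} terminates almost surely and returns a stable system $\hat\LL$ with
\[
\|\LL-\hat\LL\|<(1+\varepsilon)\gamma .
\]
The expected number of passes through the loop is $O(r\Gamma^3)$, and the expected order of $\hat\LL$ is $O(r\Gamma^7)$. The implied constants are absolute.
\end{theorem}

The proof follows a good model of order $r$ which the algorithm does not know. It shows that each pass is likely to absorb a definite part of this model into $\cM$.

\subsection{The matrix equation}\label{sec:equation}

Both algorithms need the space of Lemma \ref{lem:aak}. For $k=0$ it is $\{0\}$, and for $k=n$ it is the range of $\cO$. Otherwise choose coordinates in which $Q-X=J=\operatorname{diag}(I_k,-I_{n-k})$. For $S\in\mathbb C^{(n-k)\times k}$ put
\[
T=\begin{bmatrix}I\\S\end{bmatrix},\qquad\hat N=\begin{bmatrix}I&0\end{bmatrix}NT,\qquad\hat C=CT,
\]
and define $\hat A$ and $f(S)$ by the two block rows of
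\begin{equation}\label{eq:f}
J\big(A^TJT+N^TJT\hat N+C^T\hat C\big)+T\hat A=\begin{bmatrix}0\\f(S)\end{bmatrix}.
\end{equation}
Thus $f$ is a polynomial map of degree at most three. Let $\rho>0$ be the least eigenvalue of $-\cL(X)$. Let $c_f$ bound both $\|f(0)\|$ and the Lipschitz constant of $f$ on the ball $\|S\|\le1$.

\begin{lemma}\label{lem:solve}
The equation $f(S)=0$ has exactly one solution with $\|S\|<1$. It is real, and the responses of $(\hat A,\hat N,\hat C)$ form a model space as in Lemma \ref{lem:aak}. The solution can be computed to accuracy $\zeta\in(0,1)$ by solving $O(\ln^2(2+c_f/\rho)+\ln(1/\zeta))$ linear systems with $k(n-k)$ unknowns.
\end{lemma}

\subsection{Choosing the parameters}\label{sec:param}

With $\vartheta=\varepsilon\gamma/\|\LL\|$, Algorithm \ref{alg:greedy} uses
\begin{gather*}
a_0=\frac{\vartheta}{16\,\tau^{3/2}\beta^{1/2}},\qquad b_0=\frac{12\beta\tau\|A\|}{\vartheta},\qquad
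a=\frac{\vartheta\,a_0^{3/2}}{32\sqrt{2b_0}},\qquad b=\frac{64\,b_0}{\vartheta^2},\\
\eta=\frac{\varepsilon}{16\ln(b/a)},\qquad s=\lceil\log_2(2r)\rceil .
\end{gather*}
We have $b/a=1024\,(2b_0/a_0)^{3/2}\vartheta^{-3}$ and $b_0/a_0=192\,(\beta\tau)^{3/2}\tau\|A\|\vartheta^{-2}$. Since $n\alpha\le\beta\le2n\|A\|$, it follows that $b/a\ge1024$ and
\begin{equation}\label{eq:Gamma}
(s+2)/\eta=O(\Gamma).
\end{equation}
If no suitable $\gamma$ is known, Theorem \ref{thm:basic} with $k=r$ confines the search for $e_r$ to the interval $[\mu_r,\,3(1+\ln\kappa)\sqrt{r+1}\,\mu_r]$.

\section{An example}

Let $q\ge1$, $1\le m\le4^q$ and $N=0$. Consider $m$ decoupled copies of the system with transfer function
\[
g(z)=\sum_{i=1}^q\frac{4^i}{z+4^i}.
\]
In the symmetric diagonal realization of $g$, both Gramians have the entries $2^{i+j}/(4^i+4^j)$. Their row sums are at most $5/2$, so all Hankel widths are at most $5/2$. Moreover $\kappa\le m4^q$, whence $\ln\kappa\le3q$.

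Now take any stable model of order $r<m$. Restricting to deterministic inputs and taking expectations removes its noise term and does not increase the error. At $z=0$, the transfer function of the resulting model is singular, while that of the original system equals $qI_m$. Hence $e_r\ge q$, and
\[
e_r\ge\tfrac2{15}\,(\ln\kappa)\,h_1\ge\tfrac2{15}\,(\ln\kappa)\,h_{r+1}\qquad(0\le r<m).
\]
So, for every $r$, the dependence on $\kappa$ in Theorem \ref{thm:width} is sharp up to a constant.

\section{Conclusions}

For stable systems of the form \eqref{eq:sys}, the Hankel widths describe the optimal error of $H^\infty$ model reduction up to a sharp logarithmic factor. With twice the order, logarithmic suboptimality can be achieved and certified. With a polylogarithmic multiple of the order, the optimal error can be approached within any fixed factor greater than one.

The exponent in Theorem \ref{thm:greedy} is large, and the algorithms have not been tested numerically. We do not know whether a multiple of $r$ depending only on $\varepsilon$ is sufficient for stochastic systems. For large problems it would also be desirable to replace the semidefinite programs by iterations of Lyapunov type, as \cite{DBH} does for the norm itself.

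\appendix
\section{Appendix}

\subsection{Generalization}\label{sec:general}

Suppose the noise term is $\sum_iN_ix\,dw_i$ with independent Wiener processes. Then every product containing two noise coefficients, such as $N^TXN$, $N^TH\hat N$ or $N_vN_v^T$, is summed over $i$. Every block containing one noise coefficient, as in $G$, $C'$, $V'$ and \eqref{eq:lmi}, is repeated for each $i$. The same applies to $z_1$ in \eqref{eq:theta} and to $F$ and $Z$ below. With this reading, all statements and proofs hold with the same constants.

\subsection{Proofs}\label{sec:proofs}

We use the following observation twice.

\medskip\noindent\emph{Schur complements.} Let $\mathcal X$ be a storage matrix of level $\gamma$ for two systems running in parallel, with states $x,\hat x$ and a common input. If $\mathcal X_{22}>0$, then $X=\mathcal X_{11}-\mathcal X_{12}\mathcal X_{22}^{-1}\mathcal X_{21}$ is a storage matrix of level $\gamma$ for the first system.

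Indeed, the storage inequality says that the It\^o drift of the quadratic form is at most $\gamma^2|u|^2$. The form of $\mathcal X$ is $x^TXx+\xi^T\mathcal X_{22}\xi$ with $\xi=\hat x+\mathcal X_{22}^{-1}\mathcal X_{21}x$. Given $x$, choose $\hat x$ with $\xi=0$. At this point the drift of the second term is nonnegative, which proves the claim. Taking zero input matrices and $\gamma=0$, we see that the inequality $\cL(\mathcal X)\le0$ also passes to Schur complements.

\begin{prf}{Lemma \ref{lem:factor}}
We have $\hat A+\hat A^T+G^TG=0$. Together with \eqref{eq:sylv} for $H=K^T$, this gives
\begin{equation}\label{eq:intertwine}
KA=\hat AK-G^TC' .
\end{equation}
Along \eqref{eq:theta}, It\^o's formula yields
\[
\tfrac{d}{dt}\cE|e|^2+\cE|\hat Ce+z_0|^2=\cE\big(2e^T(\hat Ae-G^Tz)+|Ge+z|^2\big)=\cE|z|^2 .
\]
Allow any initial value $e_0$. By stability $e\in L^2_w$, so integration gives $\|\hat\cO e_0+\Theta z\|^2=|e_0|^2+\|z\|^2$. Hence $\Theta$ is isometric with range orthogonal to $\cM$.

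Let $x$ and $\hat x$ be the states of $\FF$ and $\FF_\cM$ for a common input, with $\hat x(0)=Kx(0)$. By \eqref{eq:intertwine}, $e=Kx-\hat x$ solves \eqref{eq:theta} with $z=C'x$, and $Cx-\hat C\hat x=\Theta z$. The cases $x(0)=0$ and $u=0$ give the first two identities, and the third follows. Finally, $\cM+\Theta\cM'$ consists of the responses of a realization of $\cM'$ connected in series with \eqref{eq:theta}. This connection is stable, because all its free trajectories lie in $L^2_w$.
\end{prf}

\begin{prf}{Lemmas \ref{lem:aak} and \ref{lem:solve}}
Put $R=-\cL(X)=\cL(J)+C^TC$, $\hat Q=T^*JT=I-S^*S$ and $F=NT-T\hat N$. The upper block of $F$ vanishes, so $F^*JF=-F^*F$. Multiplying \eqref{eq:f} by $T^*J$ and adding the adjoint, we obtain
\begin{equation}\label{eq:key}
\hat A^*\hat Q+\hat Q\hat A+\hat N^*\hat Q\hat N+\hat C^*\hat C+S^*f(S)+f(S)^*S=-T^*RT-F^*F .
\end{equation}
If $\|S\|=1$, then $\hat Q\ge0$ and there is a unit vector $v$ with $\hat Qv=0$. Here $|Sv|=1$ and $|Tv|^2=2$, so \eqref{eq:key} implies
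\begin{equation}\label{eq:inward}
\Re\,(Sv)^*f(S)v\le-\rho .
\end{equation}

\emph{Existence and uniqueness.} Let $\nu\in\mathbb C$ and $\|Y\|<\rho+\Re\nu$. By \eqref{eq:inward}, the linear homotopy from $S\mapsto f(S)-\nu S-Y$ to $S\mapsto-S$ has no zero with $\|S\|=1$. The first map therefore has Brouwer degree one on the complex unit ball. A holomorphic map on a bounded domain with no boundary zeros has finitely many zeros; each has positive index, and the index is one exactly when the Jacobian is nonsingular \cite{Rabinowitz}. So there is a unique zero $S(\nu,Y)$ in the ball. It is regular, and hence holomorphic in $(\nu,Y)$. By uniqueness, $S(0,0)$ is real.

\emph{The model space.} At $S=S(0,0)$ we have $\hat Q>0$. By \eqref{eq:key}, the triple $(\hat A,\hat N,\hat C)$ is stable and $\hat\cO^*\hat\cO\le\hat Q$. By \eqref{eq:f}, $H=JT$ solves \eqref{eq:sylv}, so $H=\cO^*\hat\cO$.

Given $x$, put $\xi=\hat Q^{-1}H^Tx$ and $z=x-T\xi$. Then $T^TJz=0$, that is, $z=(S^Tz_2,z_2)$, and so $z^TJz\le0$. Thus $x^TJx\le\xi^T\hat Q\xi$, and
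\[
\|\cO x-\hat\cO\xi\|^2\le x^TQx-\xi^T\hat Q\xi\le x^T(Q-J)x=x^TXx .
\]
This proves Lemma \ref{lem:aak} with $\cM$ the range of $\hat\cO$.

\emph{Computation.} We construct $\nu_i\ge0$ and $S_i$ in the open ball such that $Y_i=f(S_i)-\nu_iS_i$ satisfies $\|Y_i\|\le(\rho+\nu_i)/8$. Start with $\nu_0=8c_f$ and $S_0=0$, and let $\nu_{i+1}=\max\{0,\nu_i-(\rho+\nu_i)/4\}$. The function
\[
z\mapsto S\big(\nu_i+z(\nu_{i+1}-\nu_i),(1-z)Y_i\big)
\]
is holomorphic and bounded by one for $|z|\le2$, and equals $S_i$ at $z=0$. Each further Taylor coefficient is found from one linear system with the matrix $f'(S_i)-\nu_iI$. Let $S_{i+1}$ be the value at $z=1$ of the Taylor polynomial of degree $q=\lceil\log_2(8+8c_f/\rho)\rceil$. Cauchy's estimate gives $\|S_{i+1}-S(\nu_{i+1},0)\|\le2^{-q}$.

On the segment from $S(\nu_{i+1},0)$ to $S_{i+1}$, as long as it stays in the closed ball,
\[
\|f(S)-\nu_{i+1}S\|\le(c_f+\nu_{i+1})2^{-q}\le(\rho+\nu_{i+1})/8 .
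\]
By \eqref{eq:inward} the segment cannot reach the boundary, so the induction continues. After $O(q)$ steps we have $\nu_i=0$. One more step, with degree $\lceil\log_2(1/\zeta)\rceil$, gives the required accuracy.
\end{prf}

\begin{prf}{Corollary \ref{cor:round}}
Let $X=(1+\delta)I-\Delta+tX_0$, where $t>0$ is chosen such that $tX_0\le\delta I$ and $I-X$ is nonsingular. Then $\cL(X)<0$. Since $I-X\le\Delta-\delta I$, the matrix $I-X$ has at most $\tr\Delta/\delta$ positive eigenvalues. Lemma \ref{lem:aak} gives $\cO^*P_\cM\cO\ge I-X\ge\Delta-2\delta I$.
\end{prf}

\begin{prf}{Lemma \ref{lem:dual}}
(i) Let $X>0$ satisfy the nonstrict form of \eqref{eq:brl}. Let $H$ solve \eqref{eq:test} with $\lambda=0$ and an arbitrary matrix $V$, and put $\Xi=X^{-1}H$. Substituting for $A^TH$ and completing a square, we find
\begin{align*}
\tr\big(\Xi^T\cL(X)\Xi\big)&=-\tr\big(H^TX^{-1}H(A_v+A_v^T+N_vN_v^T)\big)\\
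&\quad+\|X^{1/2}(N\Xi-\Xi N_v)\|_F^2-2\tr(\Xi^TC^TV)\\
&\ge-\|C\Xi\|_F^2-\|V\|_F^2 .
\end{align*}
Multiplying \eqref{eq:brl} by $\Xi^T$ and $\Xi$ and taking the trace now gives
\begin{equation}\label{eq:weak}
\|B^TH\|_F\le\gamma\|V\|_F .
\end{equation}
With Theorem \ref{thm:brl} this proves (i).

(ii) In this part, let $(A,N,B,C)$ denote the error system $\LL-(\hat A,\hat N,\hat B,\hat C)$. Only $B$ depends on $\hat B$, and it does so affinely. Minimize $\gamma$ over $(\gamma,Y,\hat B)$, with $Y$ symmetric, subject to
\begin{equation}\label{eq:lmi}
\begin{bmatrix}AY+YA^T&B&YC^T&YN^T\\B^T&-\gamma I&0&0\\CY&0&-\gamma I&0\\NY&0&0&-Y\end{bmatrix}\le0 .
\end{equation}
The strict inequality is equivalent to \eqref{eq:brl} with $X=\gamma Y^{-1}$. So the program is strictly feasible, its value is $d=d(\cM)$, and the dual optimum is attained with the same value. If $d=0$, any test tuple with $U=0$ will do. Let $d>0$.

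Write the dual solution as the product of a matrix with block rows $H,U,V,Z$ and its transpose. Put $E=A^TH+C^TV+N^TZ$. The Lagrangian is identically $d$, which means
\[
\|U\|_F^2+\|V\|_F^2=1,\qquad EH^T+HE^T=ZZ^T,\qquad2\tr(U^TB^TH)=d\ \text{ for all }\hat B .
\]
Multiply $H,U,V,Z$ from the right by a matrix whose columns form an orthonormal basis of the row space of $H$. Then $H$ has full column rank. The third relation is unchanged, the first holds with $\le$, and the second with $\ge$.

If $H^T\xi=0$, the semidefiniteness of $EH^T+HE^T-ZZ^T$ forces first $Z^T\xi=0$ and then $E^T\xi=0$. Hence $Z=HN_v$ and $E=-HA_v$ for some square matrices, which satisfy $A_v+A_v^T+N_vN_v^T\le0$. The equation $E=-HA_v$ is \eqref{eq:test} with $\lambda=0$. Since $0<\|U\|_F\|V\|_F\le1/2$, normalizing $U$ and $V$ gives a test tuple whose value on the error system is at least $d$ and does not depend on $\hat B$. This proves (ii).

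(iii) From \eqref{eq:intertwine} and the definition of $C'$ we get
\[
\cL(K^TK)+C^TC=C'^TC' .
\]
This identity uses only equation \eqref{eq:sylv} for $K^T$, and not the stability of $(A,N)$. Apply it to the triple $(A\oplus A_v,N\oplus N_v,[C\ \ V])$ and the matrix $[K\ \ \hat H]$. The trace of the lower right block gives
\[
\|V'\|_F^2=\|V\|_F^2+\tr\big(\hat H^T\hat H(A_v+A_v^T+N_vN_v^T)\big)\le1 .
\]
The off-diagonal block shows that $H_0-K^T\hat H$ solves \eqref{eq:test} for $C'$, $V'$ and $\lambda=0$. Hence $\ell_0'(\FF')=\ell_0(\FF)-\ell_0(\FF_\cM)$.
\end{prf}

\begin{prf}{Lemma \ref{lem:scales}}
(i) Put $\tilde C=(2\lambda X)^{1/2}$ and $\tilde V=\tilde C^{-1}H_\lambda$. The matrix $-dH_\lambda/d\lambda$ solves \eqref{eq:test} with $\tilde C^T\tilde V$ in place of $C^TV$. Moreover, $X$ satisfies the nonstrict form of \eqref{eq:brl} for $(A-\lambda I,N,B,\tilde C)$. Now apply \eqref{eq:weak} to this system.

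(ii) Let $\varphi(t)=\cE\|C\Phi(t)BU\|_F^2$. By assumption $\int_{it_0}^\infty\varphi\le4^{-i}M^2$. By the Cauchy--Schwarz inequality, $\ell_\lambda(\FF)$ is the Laplace transform of a function bounded in modulus by $\sqrt\varphi$. This gives $|\ell_b(\FF)|\le M/\sqrt{2b}$ and
\[
|\ell_0(\FF)-\ell_a(\FF)|\le a\int_0^\infty t\sqrt\varphi\,dt\le a\,t_0^{3/2}M\sum_{i\ge0}(i+1)2^{-i}=4a\,t_0^{3/2}M .
\]

(iii) Every $X>0$ satisfies $\tr(X^{-1}\cL(X))\ge-\beta$. Applying this to $\cL(X)\le-\gamma^{-2}XBB^TX$ gives the trace estimate. For each $\alpha'<\alpha$ there is an $X>0$ with $\cL(X)\le-\alpha'X$. Hence $\beta\ge n\alpha'$, and so $\kappa\ge n$.

Let $q=n(n+1)/2$ and $t_1=\ln(5q)/\alpha$. The $q$ eigenvalues of $e^{t_1\cL}$ have modulus at most $1/(5q)$. The moduli of the nonleading coefficients of its characteristic polynomial therefore sum to at most $(1+\frac1{5q})^q-1<\frac14$. If $\cL(W)\le0$, then $e^{t\cL}(W)$ is nonnegative and nonincreasing in $t$. The Cayley--Hamilton theorem gives $e^{qt_1\cL}(W)\le W/4$. Finally, $qt_1\le n^2\ln(5n^2)/\alpha\le\tau$.
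\end{prf}

\begin{prf}{Theorem \ref{thm:width}}
Let $\|\LL-\FF\|<\gamma$, where $\FF$ has order at most $r$. Let $\mathcal X>0$ solve \eqref{eq:brl} for the error system. Its Schur complement $X$ is a storage matrix of level $\gamma$ for $\LL$. We have $Q\le\mathcal X_{11}$, and $\mathcal X_{11}-X$ has rank at most $r$. So $Q-X$ has at most $r$ positive eigenvalues, and $h_{r+1}\le e_r$ follows.

Conversely, let $\gamma>h_{r+1}$. After adding a small multiple of $X_0$, we have a storage matrix $X>0$ of level $\gamma$ that satisfies the hypotheses of Lemma \ref{lem:aak} with $k\le r$. For the resulting space $\cM$, Lemma \ref{lem:factor} gives $Q'\le X$ and $\|\LL-\LL_\cM\|=\|\LL'\|$.

Take any test tuple for $\LL'$. From $Q'\le X$ we get $\|X^{-1/2}H_\lambda\|_F\le\|\cV_\lambda\|_F\le(2\lambda)^{-1/2}$. Hence the derivative in Lemma \ref{lem:scales}(i) is at most $\gamma/(2\lambda)$. By part (iii) with $W=Q'$, part (ii) applies with $t_0=\tau$ and $M=\sqrt\beta\,\gamma$. Choose $a=(4\tau^{3/2}\beta^{1/2})^{-1}$ and $b=\beta/2$. Then $1<b/a=2(\beta\tau)^{3/2}\le2^{5/2}\kappa^6$, and
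\[
|\ell_0(\LL')|\le\gamma+\tfrac\gamma2\ln(b/a)+\gamma\le3(1+\ln\kappa)\gamma .
\]
Maximizing over the test tuples gives the same bound for $\|\LL-\LL_\cM\|$.
\end{prf}

\begin{prf}{Theorem \ref{thm:basic}}
If $X\ge0$ and $I-X$ has at most $r$ positive eigenvalues, then the positive part $\Delta$ of $I-X$ has trace at most $r$. Thus $\mu_r\le h_{r+1}\le e_r$.

Let $(X,\Delta)$ be feasible for \eqref{eq:sdp}. At most $k$ eigenvalues of $\Delta$ exceed $r/(k+1)=1-1/\theta$. Hence $I-\tilde X\le I-\theta(I-\Delta)$ has at most $k$ positive eigenvalues. The second half of the preceding proof, applied to $\tilde X$, gives the error bound.
\end{prf}

\begin{prf}{Lemma \ref{lem:chain}}
(i) Start with the space $\{0\}$ and $j=1$. Let $P$ be the projection onto the current space. The sum of this space and the range of $\cV$ is a model space. Take an isometric realization of it, with response map $\tilde\cO$ and Lyapunov operator $\tilde\cL$. Then $(I-P)\cV=\tilde\cO Y$ for a matrix $Y$ with $\|Y\|_F\le1$. Solve
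\[
\max\{\tr(Y^T\Delta Y):\Delta\ge0,\ \tilde\cL(I-\Delta)\le0,\ \tr\Delta\le j\}.
\]
For every model space $\cM$ of dimension at most $j$, the matrix $\Delta=\tilde\cO^*P_\cM\tilde\cO$ is feasible, since $I-\Delta$ is a Gramian by Lemma \ref{lem:factor}. So if the maximum is at most $3\delta$, the current space has property (i). We then call it $\cM_j$ and double $j$.

Otherwise, Corollary \ref{cor:round} gives a model space $\cM$ of dimension at most $j/\delta$ with $\|P_\cM(I-P)\cV\|_F^2>\delta$. We add it to the current space. The new projection $P_+$ satisfies
\[
\|P_+\cV\|_F^2-\|P\cV\|_F^2=\|P_+(I-P)\cV\|_F^2>\delta .
\]
Thus there are at most $1/\delta$ additions altogether. This gives the bounds on the dimensions and on the number of steps.

(ii) Suppose that $\|P_j\cO X^{-1/2}\|_F^2\le\delta j/2$ for all $j$. Put $D=\cO(X+Q)^{-1}\cO^*$. Since $0\le Q\le X$,
\begin{equation}\label{eq:D}
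\tfrac12\,\cO X^{-1}\cO^*\le D\le\cO X^{-1}\cO^*\le I .
\end{equation}
Let $\cO_j$ be the response map of an isometric realization of $\cM_j$, and put $\Delta_j=\cO_j^*D\cO_j$. Then $\tr\Delta_j\le\delta j/2$. The matrix $I-\Delta_j$ is a Schur complement of
\[
\begin{bmatrix}I&\cO_j^*\cO\\\cO^*\cO_j&Q\end{bmatrix}+\begin{bmatrix}0&0\\0&X\end{bmatrix}.
\]
The first summand is the Gramian of the parallel connection of the two triples. So the Lyapunov operator of this connection maps both summands to nonpositive matrices, and Corollary \ref{cor:round} applies to $\Delta_j$. We obtain a model space $\cM$ of dimension at most $j/2$ such that $D\le P_\cM+2\delta I$ as quadratic forms on $\cM_j$.

Set $P_{1/2}=0$. Using (i) for $j$ and for $j/2$, and $\cM=\{0\}$ if $j=1$, we find
\[
\|D^{1/2}(P_j-P_{j/2})\cV\|_F^2\le\|P_\cM(P_j-P_{j/2})\cV\|_F^2+2\delta\le(2\sqrt{3\delta})^2+2\delta=14\delta .
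\]
Furthermore, $D$ is dominated by the projection onto the range of $\cO$, which is a model space of dimension at most $2^s$. By (i), $\|D^{1/2}(I-P_{2^s})\cV\|_F^2\le3\delta$. Adding the norms of these $s+2$ terms and using \eqref{eq:D}, we arrive at the contradiction
\[
\eta/\sqrt2\le\|D^{1/2}\cV\|_F\le(s+2)\sqrt{14\delta}=\eta\sqrt{14/30}.
\]
\end{prf}

\begin{prf}{Theorem \ref{thm:greedy}}
\emph{Step 1: a comparison model with controlled time scales.} Choose a stable $\FF_0$ of order at most $r$ with $\|\LL-\FF_0\|<\gamma$. Then $\|\FF_0\|\le2\|\LL\|$.

Let $\Psi u=b_0z$, where $\dot z=-b_0z+u$ and $z(0)=0$. This filter has norm one. Since it commutes with the input matrix, $\FF_0\Psi$ has a realization of order at most $2r$. For a system, let the superscript $\circ$ indicate that $a_0I$ is subtracted from its drift matrix. This operation multiplies the impulse response by $e^{-a_0t}$. It is thus linear, and by Theorem \ref{thm:brl} it does not increase the norm. For $\FF=(\FF_0\Psi)^\circ$ we get
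\[
\|\LL-\FF\|\le\|\LL-\LL^\circ\|+\|\LL(I-\Psi)\|+\gamma .
\]

As $Q=I$, Theorem \ref{thm:brl} and Lemma \ref{lem:scales}(iii) give $\|B\|^2\le\beta\|\LL\|^2$ and $e^{i\tau\cL}(I)\le4^{-i}I$. Hence $\|X_0\|\le4\tau/3$. The trace of $\cL(I)=-C^TC$ gives $\|C\|^2\le\beta$. Since $\ell_0(\LL^\circ)=\ell_{a_0}(\LL)$, Lemma \ref{lem:scales}(ii) yields
\[
\|\LL-\LL^\circ\|\le4a_0\tau^{3/2}\beta^{1/2}\|\LL\|=\varepsilon\gamma/4 .
\]
Next, let $x$ be the state of $\LL$ for the input $(I-\Psi)u=\dot z$. The drift of $(x-Bz)^TX_0(x-Bz)$ equals $-|x|^2-2z^TB^TX_0Ax$. Integration gives $\|x\|\le2\|X_0\|\,\|A\|\,\|B\|\,\|u\|/b_0$. Therefore
\[
\|\LL(I-\Psi)\|\le3\beta\tau\|A\|\,\|\LL\|/b_0=\varepsilon\gamma/4,
\]
and altogether
\begin{equation}\label{eq:comp}
\|\LL-\FF\|\le(1+\varepsilon/2)\gamma .
\end{equation}

The impulse response of $\FF_0\Psi$ in a unit direction $u_0$ is the output of $\FF_0$ for the input $b_0e^{-b_0t}u_0$. Its energy is at most $M^2=2b_0\|\LL\|^2$. So the impulse response of $\FF$ has energy at most $e^{-2a_0t}M^2$ after time $t$. Thus $\FF$ satisfies the hypothesis of Lemma \ref{lem:scales}(ii) with $t_0=1/a_0$. The same is true of $\FF'$ for every model space, because $\FF'$ has the same dynamics and a smaller Gramian. By the choice of $a$ and $b$, every test functional $\ell'$ satisfies
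\begin{equation}\label{eq:ends}
|\ell_0'(\FF')-\ell_a'(\FF')|+|\ell_b'(\FF')|\le\varepsilon\gamma/4 .
\end{equation}

\emph{Step 2: a potential.} From now on, realize $\LL$, $\FF$ and $\LL-\FF$ on the joint state space of $\LL$ and $\FF$. The symbols $\cO,\cO',Q'$ refer to $\FF$. By \eqref{eq:comp} and Theorem \ref{thm:brl}, there is a storage matrix $\mathcal X>0$ of level $2\gamma$ which dominates the Gramian of $\LL-\FF$. Let $\tilde X$ be the matrix used by Algorithm \ref{alg:basic} in line 1 of Algorithm \ref{alg:greedy}. It has level $\sqrt2\,\gamma$. Then
\[
X=2\mathcal X+2\operatorname{diag}(\tilde X,0)
\]
is a storage matrix of level $4\gamma$. Write $\cO$ as the difference of the response maps of $\LL$ and $\LL-\FF$. This shows that $Q'=\cO^*(I-P_\cM)\cO\le X$ for the initial space $\cM$, and hence for all later ones. Since $\operatorname{rank}Q'\le2r$, the potential
\[
\pi(\cM)=\|(I-P_\cM)\cO X^{-1/2}\|_F^2
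\]
lies in $[0,2r]$. By Lemma \ref{lem:factor}, replacing $\cM$ by $\cM+\Theta\cM_j$ lowers it by exactly $\|P_j\cO'X^{-1/2}\|_F^2$.

\emph{Step 3: progress in one pass.} Condition on the earlier passes, and suppose that $d(\cM)\ge(1+\varepsilon)\gamma$. By Lemma \ref{lem:dual} and \eqref{eq:comp},
\[
\ell_0'(\FF')=\ell_0(\FF)=\ell_0(\LL)-\ell_0(\LL-\FF)\ge\varepsilon\gamma/2 .
\]
For the map $\cV$ in line 5, put $c(\lambda)=\|X^{-1/2}\cO'^*\cV\|_F\in[0,1]$. Lemma \ref{lem:scales}(i) with level $4\gamma$, together with \eqref{eq:ends}, gives
\[
\varepsilon\gamma/4\le|\ell_a'(\FF')-\ell_b'(\FF')|\le2\gamma\int_a^bc(\lambda)\,\frac{d\lambda}\lambda .
\]
So the mean of $c(\lambda)$ is at least $2\eta$, and $c(\lambda)\ge\eta$ with probability at least $\eta$. In this event, Lemma \ref{lem:chain}(ii) applies to $\cO'$. It provides an index $j$ which lowers the potential by more than $\delta j/2$. Each $j$ is drawn with a probability between $1/(2j)$ and $1/j$. Hence the pass lowers the potential by at least $\eta\delta/4$ in expectation. It raises the dimension by at most $(s+1)/\delta^2$ in expectation.

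\emph{Step 4: summation.} The potential never increases, and it can fall by at most $2r$ in total. Summing over the passes, we see that their expected number is at most $8r/(\eta\delta)$. In particular, the algorithm terminates almost surely. The expected final dimension is at most
\[
2r+\frac{8r(s+1)}{\eta\,\delta^3}.
\]
By \eqref{eq:Gamma} and the definition of $\delta$, these two bounds are $O(r\Gamma^3)$ and $O(r\Gamma^7)$. The returned system is stable because it realizes a model space, and the error bound follows from the stopping criterion.
\end{prf}

\end{document}
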